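# Mind the Step Size: Padded mirror descent is universal for games with finitely many linear losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online coordinate-dual-ascent lies between gradient descent and Follow-The-Leader, and for linear losses it is mirror descent. Mirror descent is known to be nearly minimax optimal when the decision set and the loss set are centrally symmetric. We study it without symmetry. Take any compact convex decision set, any finite set of nonconstant linear losses, and a horizon $T$. Pad the decision set with $2T$ coordinates that the losses ignore. We prove that some smooth strongly convex complexity function, used with geometrically decaying step sizes, has at most twice the minimax regret, up to an arbitrarily small additive term. This holds at every rate, including logarithmic ones.

With a constant step size the padded algorithm remains universal, but at a slower rate. For example, minimax regret $O(\sqrt n)$ at all horizons $n$ gives regret $\tilde O(T^{3/4})$, independently of the dimension. A polynomial slowdown is unavoidable. We give games with minimax regret $O(\sqrt{n\log n})$ on which every complexity function has regret $\Omega(T^{2/3})$, for every preset nonincreasing schedule whose total decay is at most $\exp(cT^{1/3})$. Our upper bounds are existence results and are not computationally efficient.

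## 1 Introduction

A large part of online learning is built from one template. The designer picks a complexity function, which fixes the geometry, and then decides how hard each round should push a dual objective upward. Shalev-Shwartz and Singer [2006] developed this primal-dual view for convex losses. Kakade and Shalev-Shwartz [2008] carried it over to strongly convex losses, where the regret is logarithmic. They placed gradient descent and Follow-The-Leader at the two ends of a spectrum. Between the ends they singled out *online coordinate-dual-ascent*, which optimizes only the newest dual variable. This paper asks how much that one update can do. If some algorithm has low regret on a problem, is there a complexity function with which coordinate-dual-ascent has low regret too?

We work with linear losses, which also cover general losses played with mixed strategies. In round $t$ the learner picks $w_t$ from a convex set $S$, sees a vector $\ell_t$ from a known set $\mathcal L$, and pays $\langle \ell_t,w_t\rangle$. Its regret is its total loss minus that of the best fixed point of $S$. We write $V_T$ for the smallest regret that can be guaranteed over $T$ rounds. In this setting coordinate-dual-ascent is mirror descent with a projection in every round.

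The known answers need symmetry. Building on Sridharan and Tewari [2010], Srebro et al. [2011] considered centrally symmetric convex $S$ and $\mathcal L$. They showed that if $V_n\le Vn^{\alpha}$ for all $n$, with $\alpha\in[1/2,1)$, then mirror descent achieves $O(VT^\alpha\log^2T)$. For symmetric sets in finite dimension, Gatmiry et al. [2024] matched the asymptotic minimax rate up to a constant, using Follow-the-Regularized-Leader. They left general sets as an open direction.

Symmetry is a serious restriction. A nontrivial symmetric game has regret $\Omega(\sqrt T)$, so logarithmic rates are excluded. Symmetrizing the losses can also raise the minimax regret from $\tilde O(\sqrt T)$ to $\Omega(T)$, as we will see in Sec. 5. Relaxations and Burkholder functions [Rakhlin et al., 2012, Foster et al., 2018] handle general games, but they predict by solving a minimax problem in each round.

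We prove three results. The first two assume that $\mathcal L$ is finite and contains no constant loss. They run the algorithm on the *padded* domain $S\times[0,1]^{2T}$, with a complexity function that depends on the game and on $T$.

- With geometrically decaying step sizes, coordinate-dual-ascent achieves regret $2V_T+\delta$ for any $\delta>0$ (Theorem 1). No symmetry, curvature or growth condition is needed.
- With a constant step size, it achieves $O\big(TV_N/N+\sqrt{NT\log (N+1)}\big)$ for any chosen $N\le T$ (Theorem 2).
- The first result fails for the usual step sizes. There are games with $V_n=O(\sqrt{n\log n})$ on which any complexity function and any padding give regret $\Omega(T^{2/3})$. This holds for every preset nonincreasing schedule that decays by a factor of at most $\exp(cT^{1/3})$ (Theorem 3).

Thus the near-optimality theorem of Srebro et al., which uses a constant step size, is false without symmetry. For finite loss sets, padding and fast decay restore it with a factor of two. In the symmetric case their theorem needs none of our extra conditions.

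Mirror descent cannot imitate an arbitrary strategy, however the complexity function is chosen. It moves only to points that are no worse on the last loss. Moreover, the available moves and their prices are fixed before that loss is seen. Our first observation is that two copies of a minimax strategy can take turns so as to respect both restrictions. Our second is that, after padding, a strict form of weak duality is enough to make a strategy a mirror descent.

Sec. 2 fixes notation. Sec. 3 is a warmup on the two-copy strategy. Sec. 4 turns strategies into complexity functions and proves the main theorem. Sec. 5 treats constant and slowly decaying step sizes, and Sec. 6 compares the results.

## 2 Mathematical Background

We write $[n]=\{1,\dots,n\}$ and $\lambda_{1:t}=\sum_{i\le t}\lambda_i$. The norm $\|\cdot\|$ is Euclidean, and $f^*$ is the Fenchel conjugate of $f$.

**Definition 1** *A game is a compact convex set $S\subset\mathbb R^d$ with nonempty interior, together with a finite nonempty set $\mathcal L$ of nonzero vectors such that $\langle \ell,u-v\rangle\le1$ for all $\ell\in\mathcal L$ and $u,v\in S$.*

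For a set such as the simplex, we work inside its affine hull. Then "nonzero" means "not constant on $S$". Infinite loss sets and nonlinear losses are discussed at the end of Sec. 4.

A strategy maps the losses seen so far to a point of $S$. The value $V_T$ is the minimum over strategies of the largest regret on $\mathcal L^T$. The minimum is attained, by compactness.

**Lemma 1** *If a strategy has regret at most $R$ on all sequences of length $T$, then it has regret at most $R$ on all shorter sequences.*

**Proof** Let $u$ be the best fixed point for $\ell_1,\dots,\ell_n$, where $1\le n\le T$. For every $w\in S$ we have $\sum_{t\le n}\langle \ell_t,w-u\rangle\ge0$, so one of these terms is nonnegative. Answer each later prediction $w$ with such a loss. The regret against $u$ never decreases, so it was at most $R$ at time $n$. Taking $n=1$ gives $R\ge0$, which covers the empty sequence. ∎

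Let $Z$ be a closed convex set of pairs $z=(w,q)$ with $w\in S$. The learner keeps a point $z_t=(w_t,q_t)$ and predicts $w_t$. Given step sizes $\eta_t>0$, let $g_t(z)=\eta_t\langle \ell_t,w\rangle$ on $Z$, and $g_t=\infty$ elsewhere. For a complexity function $f$, the Fenchel dual of minimizing $f+\sum_{i\le t}g_i$ has objective

$$\mathcal D_{t+1}(\lambda_1,\dots,\lambda_t)=-f^*(-\lambda_{1:t})-\sum_{i\le t}g_i^*(\lambda_i).$$

> FOR $t=1,\dots,T$:
>
> 1. Set $(w_t,q_t)=\nabla f^*(-\lambda_{1:(t-1)})$ and predict $w_t$.
> 2. Observe $\ell_t$ and pay $\langle \ell_t,w_t\rangle$.
> 3. Set $\lambda_t=\operatorname{argmax}_\lambda\mathcal D_{t+1}(\lambda_1,\dots,\lambda_{t-1},\lambda)$.

*Figure 1: Online coordinate-dual-ascent with step sizes.*

Let $B_f(z,z')=f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle$. *Mirror descent* [Beck and Teboulle, 2003] is the update

$$z_{t+1}\in\operatorname*{argmin}_{z=(w,q)\in Z}\ \eta_t\langle \ell_t,w\rangle+B_f(z,z_t).\tag{1}$$

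The next lemma is standard. See McMahan [2017] for equivalences of this kind.

**Lemma 2** *Let $f$ be differentiable and strongly convex on the whole space, with its minimizer in $Z$. Then Fig. 1 is mirror descent started at that minimizer.*

**Proof** We have $-\lambda_{1:(t-1)}=\nabla f(z_t)$. Let $z^+$ solve Eq. (1). By the Fenchel-Young inequality, every $\lambda$ satisfies

$$f^*(\nabla f(z_t)-\lambda)+g_t^*(\lambda)\ \ge\ \langle\nabla f(z_t),z^+\rangle-f(z^+)-g_t(z^+).$$

Equality holds exactly when $\lambda=\nabla f(z_t)-\nabla f(z^+)$ and $\lambda\in\partial g_t(z^+)$. By optimality of $z^+$, the first condition implies the second. So this $\lambda$ is the unique maximizer, and $z_{t+1}=z^+$. ∎

We use the three-point inequality [Chen and Teboulle, 1993]. Let $a$ be linear, let $z^+$ minimize $a+B_f(\cdot,z^0)$ over a convex set, and let the convex function $f$ be differentiable at $z^0$ and $z^+$. Then every $z$ in the set satisfies

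$$a(z)+B_f(z,z^0)\ \ge\ a(z^+)+B_f(z^+,z^0)+B_f(z,z^+).\tag{2}$$

Apply this with $z=z_s$ in rounds $s,\dots,t$ and sum. Every mirror descent therefore satisfies

$$\sum_{i=s}^t\eta_i\langle \ell_i,w_{i+1}-w_s\rangle\le0\qquad\text{for all }s\le t.\tag{3}$$

## 3 Warmup: Keeping the Winner

The case $s=t$ of Eq. (3) says that the new prediction is no worse than the old one on the loss just seen. A minimax strategy need not behave this way. The strategy in Fig. 2 does, and it chooses between just two points, both known before the loss arrives.

> Start two copies of a minimax strategy for horizon $T$. Call one the *holder* and the other the *challenger*.
>
> FOR $t=1,\dots,T$:
>
> 1. Let $x_t$ and $y_t$ be the predictions of the holder and the challenger. Predict $x_t$.
> 2. Observe $\ell_t$. If $\langle \ell_t,y_t\rangle<\langle \ell_t,x_t\rangle$, the two copies swap roles.
> 3. Pass $\ell_t$ to the copy that is now the challenger. The other copy does not see this round.

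*Figure 2: Keep-The-Winner.*

The copy with the smaller loss is not updated, so its prediction stays the same. Hence

$$x_{t+1}\in\operatorname*{argmin}_{x\in\{x_t,y_t\}}\langle \ell_t,x\rangle.\tag{4}$$

**Lemma 3** *Keep-The-Winner has regret at most $2V_T$.*

**Proof** The copy that receives $\ell_t$ suffers $\max\{\langle \ell_t,x_t\rangle,\langle \ell_t,y_t\rangle\}$, which is at least the learner's loss. Each round goes to exactly one copy. Fix $u\in S$. By Lemma 1, each copy loses at most $V_T$ more than $u$ on its own rounds. Add the two bounds. ∎

Splitting rounds among copies of an algorithm is a standard way to handle delayed feedback [Weinberger and Ordentlich, 2002]. Here the loss decides which copy gets the round, and this is what gives Eq. (4).

## 4 A Complexity Function for Every Game

We now give a condition under which a strategy is an instance of Fig. 1. Throughout this section $Z=S\times[0,1]^{2T}$.

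A *history* is a sequence $h=(\ell_1,\dots,\ell_t)$ of losses, of length $|h|=t<T$. We write $h\ell$ for $h$ followed by $\ell$, and $h\preceq k$ if $h$ is a prefix of $k$, possibly equal to it. The parent $h^-$ is $h$ without its last loss, and $\emptyset^-=\emptyset$. Let $\theta_h=\sum_{i\le t}\eta_i\ell_i$.

A strategy assigns a point $w_h\in S$ to each history. Suppose that we also assign a *price* $c_h$ to the move from $w_{h^-}$ to $w_h$, with $c_\emptyset=0$. Define

$$M_\emptyset=0,\qquad M_{h\ell}=M_h+\eta_{|h|+1}\langle \ell,w_{h\ell}\rangle+c_{h\ell},$$

$$\Gamma(h,k)=\big(M_h-\langle\theta_h,w_h\rangle\big)+\langle\theta_k,w_h\rangle-M_k .$$

The number $M_k$ plays the role of the dual value after history $k$, and the bracket plays the role of the complexity of $w_h$. So $\Gamma(h,k)$ is a duality gap. Directly from the definitions,

$$\Gamma(h,h^-)=c_h,\qquad \Gamma(h,k\ell)=\Gamma(h,k)+\eta_{|k|+1}\langle \ell,w_h-w_{k\ell}\rangle-c_{k\ell}.\tag{5}$$

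The key lemma needs this gap to be positive only for points that the learner could have moved to along $k$.

**Lemma 4** *Suppose that $\Gamma(h,k)>0$ whenever $h^-\preceq k$ and $h\ne k$. Then there is an infinitely differentiable, strongly convex $f:\mathbb R^{d+2T}\to\mathbb R$ such that Fig. 1 predicts $w_h$ after every history $h$.*

**Proof** Group the padding coordinates into $T$ pairs. To each nonempty history $h$ assign a nonnegative unit vector $n_h$ supported on pair number $|h|$, using different vectors for different histories. Put $n_\emptyset=0$ and define

$$z_h=(w_h,n_{h^-}),\qquad \varphi_h=\sum_{g\preceq h}n_g,\qquad A_h(w,q)=M_h-\langle\theta_h,w\rangle+C\langle\varphi_h,q\rangle .$$

Then

$$A_h(z_h)-A_k(z_h)=\Gamma(h,k)+C\langle\varphi_h-\varphi_k,n_{h^-}\rangle .$$

Let $h\neq k$. If $h^-\preceq k$, the last term is zero and the first is positive. Otherwise $h^-$ is nonempty and $\langle\varphi_h,n_{h^-}\rangle=1$. On pair number $|h^-|$, the vector $\varphi_k$ is zero or a different unit vector, so $\langle\varphi_k,n_{h^-}\rangle<1$. There are finitely many histories. Hence for large $C$ we have $A_h(z_h)>A_k(z_h)$ for all $h\ne k$.

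Next let

$$F(z)=\max_h\Big(A_h(z)+\frac\mu2\|z-z_h\|^2\Big).$$

For small $\mu>0$, the term with index $h$ is the largest on a neighborhood of $z_h$. Let $f$ be the convolution of $F$ with a smooth, even probability density of sufficiently small support. Then $f$ is infinitely differentiable and $\mu$-strongly convex. Near $z_h$, the convolution only adds a constant to a quadratic. Therefore

$$\nabla f(z_h)=(-\theta_h,\ C\varphi_h).$$

In particular $z_\emptyset$ minimizes $f$. Suppose that the algorithm is at $z_h$ in round $t<T$ and receives $\ell$. The gradient of the objective in Eq. (1) at $z_{h\ell}=(w_{h\ell},n_h)$ is

$$(\eta_t\ell,0)+\nabla f(z_{h\ell})-\nabla f(z_h)=(0,\ Cn_{h\ell}).$$

For every $(w,q)\in Z$ we have $\langle n_{h\ell},q-n_h\rangle=\langle n_{h\ell},q\rangle\ge0$. So $z_{h\ell}$ is the minimizer, and the claim follows by induction and Lemma 2. ∎

Building a convex function from prescribed gradients as a maximum of affine functions goes back to Rockafellar [1966] and Afriat [1967]. Used alone, that construction needs an inequality for every pair of histories. The padding removes all pairs with $h^-\not\preceq k$. Each projection leaves a normal vector in the dual variable, and this vector lowers the price of exactly the moves that are needed next.

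The hypothesis is necessary up to strictness. For any mirror descent, take $c_h=B_f(z_h,z_{h^-})$. Then Eqs. (2) and (5) give $\Gamma(h,k)\ge B_f(z_h,z_k)\ge0$ for all $k\succeq h^-$, by induction on $k$.

Lemmas 3 and 4 together give our main result.

**Theorem 1** *For every game, horizon $T$ and $\delta\in(0,1)$, there are $\rho\in(0,1)$ and an infinitely differentiable, strongly convex $f$ with the following property. On the domain $S\times[0,1]^{2T}$, with step sizes $\eta_t=\rho^t$, online coordinate-dual-ascent satisfies*

$$\sum_{t=1}^T\langle \ell_t,w_t\rangle-\min_{u\in S}\sum_{t=1}^T\langle \ell_t,u\rangle\ \le\ 2V_T+\delta$$

*for all $\ell_1,\dots,\ell_T\in\mathcal L$.*

**Proof** Fix an interior point $w^\circ$ of $S$. Choose $\xi>0$ so that $w^\circ-\xi\ell_{1:t}$ is interior to $S$ for all loss sequences of length at most $T$. Let $\kappa=\delta/T$. For $h=(\ell_1,\dots,\ell_t)$, let $x_h$ be the prediction of Keep-The-Winner after $h$, and put

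$$w_h=(1-\kappa)x_h+\kappa\,(w^\circ-\xi\ell_{1:t}),\qquad c_h=\tfrac12\eta_t\kappa\xi\|\ell_t\|^2\quad(h\ne\emptyset).$$

By Lemma 3, this strategy has regret at most $2V_T+\delta$. It remains to check the hypothesis of Lemma 4.

Fix a history $g$, let $t=|g|+1$, and use the convention $g0=g$. For distinct $\ell,\ell'\in\mathcal L\cup\{0\}$, Eq. (5) gives

$$\begin{aligned}\frac{\Gamma(g\ell',g\ell)}{\eta_t}&=\langle \ell,w_{g\ell'}-w_{g\ell}\rangle+\frac{\kappa\xi}2\big(\|\ell'\|^2-\|\ell\|^2\big)\\&=(1-\kappa)\langle \ell,x_{g\ell'}-x_{g\ell}\rangle+\frac{\kappa\xi}2\|\ell-\ell'\|^2 .\end{aligned}$$

The point $x_{g\ell'}$ is one of the two candidates available after $g$, so the first term is nonnegative by Eq. (4). Let $\beta>0$ be the minimum of the second term over distinct $\ell,\ell'$. Then

$$\Gamma(g\ell',g\ell)\ge\beta\eta_t.\tag{6}$$

Set $\rho=\min\{1/2,\beta/4\}$. Now let $h^-\preceq k$ and $h\neq k$. If $k=h^-$, Eq. (6) applies with $\ell=0$. Otherwise $k$ has a prefix $k'$ that is a child of $h$ or a sibling of $h$. With $t=|k'|$, Eq. (6) gives $\Gamma(h,k')\ge\beta\eta_t$.

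Since $w^\circ$ and $w^\circ-\xi\ell$ lie in $S$, we have $\xi\|\ell\|^2\le1$. So by Eq. (5), each later round $s$ lowers the gap by at most $2\eta_s$. Hence

$$\Gamma(h,k)\ \ge\ \beta\rho^t-2\sum_{s=t+1}^T\rho^s\ >\ (\beta-4\rho)\rho^t\ \ge\ 0 .\qquad ∎$$

Three examples show the reach of the theorem.

**Example 1 (Convex losses)** Let $\mathcal G$ be a finite family of nonconstant continuous convex functions from a compact convex set $W$ to $[0,1]$. Let $S$ be the convex hull of the vectors $(g(x))_{g\in\mathcal G}$ for $x\in W$, and let the losses be the coordinate functionals. By Jensen's inequality, each point of $S$ can be replaced by a point of $W$ whose losses are no larger. So the two games have the same minimax regret, and Theorem 1 applies on $S$. In particular, it matches within a factor of two the logarithmic bounds for strongly convex and exp-concave families [Hazan et al., 2007, Kakade and Shalev-Shwartz, 2008].

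**Example 2 (Mixed strategies)** Let $S$ be the simplex over a finite set of actions, and fix an action $a$. In the proof of Lemma 4 we may use $z_h=(w_h,\zeta n_{h^-})$ for any small $\zeta>0$. The points $w_h$ of Theorem 1 are interior, so the iterates then lie in $\{(w,q):w\in S,\ q\ge0,\ \sum_iq_i\le w(a)\}$. They remain optimal on this smaller domain, which is affinely the simplex with $2T$ extra copies of $a$. For a matrix game, padding therefore amounts to listing one action several times.

**Example 3 (Infinite loss sets)** Let $\mathcal L_0$ be any loss set normalized as in Definition 1. It is bounded, because $S$ has an interior point. Choose a game $(S,\mathcal L)$ such that each vector of $\mathcal L$ or $\mathcal L_0$ has a partner in the other set, with a difference that varies by at most $\delta/T$ over $S$. Replacing losses by partners changes any regret by at most $\delta$. So Fig. 1, *fed with rounded losses*, has regret at most $2V_T(\mathcal L_0)+4\delta$.

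## 5 Constant and Slowly Decaying Step Sizes

By Eq. (3), mirror descent must keep competing with each of its own past predictions. Fast decay makes this requirement harmless, because later rounds carry almost no weight. With a constant step size, an old prediction that starts to do well pulls the algorithm back. We can still learn, by giving the algorithm few points to compete with and mixing them smoothly.

**Theorem 2** *Fix a game, integers $1\le N\le T$, and $\delta\in(0,1)$. Let $m=\lceil T/N\rceil$. There is an infinitely differentiable, strongly convex $f$ such that online coordinate-dual-ascent on $S\times[0,1]^{2T}$, with $\eta_t=1$, has regret at most*

$$mV_N+N\sqrt{2m\ln(N+1)}+\delta .$$

The proof is in Appendix A. The bound depends on the game only through $V_N$. If some strategy reaches average regret $\epsilon$ in $N$ rounds, then coordinate-dual-ascent reaches $O(\epsilon)$ in $O(N\log(N+1)/\epsilon^2)$ rounds. If $V_n=O(n^\alpha)$ with $0\le\alpha<1$, then $N=\lceil T^{1/(3-2\alpha)}\rceil$ gives regret $\tilde O(T^{(2-\alpha)/(3-2\alpha)})$.

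Some polynomial loss is necessary.

**Theorem 3** *There is an absolute constant $C_0$ such that for every integer $K\ge2$, with $T=3K^3$, some game has both of the following properties.*

*(a) $V_n\le C_0\sqrt{n\ln(n+1)}$ for all $n\geq 1$.*

*(b) Let $\eta_1\ge\dots\ge\eta_T>0$ be fixed in advance, with $\eta_1/\eta_T\le2^{K/2}$. Every deterministic strategy that satisfies Eq. (3) has regret at least $K^2/400=\Omega(T^{2/3})$ on some sequence of length $T$. This includes mirror descent with any padding, any starting point, and any convex $f$ that is differentiable at the iterates.*

Part (b) covers the step sizes $1/\sqrt t$ and $1/t$ once $K$ is large.

We describe the game here and give the proof in Appendix B. Take a complete rooted tree of depth $K$ in which each internal node has $2^{K^2}$ children. The actions are the nodes of the tree and one safe action $\star$. The set $S$ is the simplex over the actions. There are two kinds of losses:

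- $\mathrm{test}(v,U)$, for a node $v$ and a set $U$ of its children. It is $0$ at $v$ and on the subtrees rooted in $U$. It is $1/K$ at $\star$, and $1$ elsewhere.
- $\mathrm{bonus}(v)$, for a node $v$. It is $0$ at $v$ and $1$ elsewhere.

Tests first force the learner onto a node $v$. The adversary then alternates irregularly between rewarding $v$ and rewarding the subtree of one child. A good strategy can move to the child and stay there. Mirror descent is drawn back to $v$, and it pays $\Omega(K)$ for this at each of $\Omega(K)$ levels.

This game also shows why symmetrizing does not help. Suppose that negated tests are allowed. The adversary can test half of the remaining children with a random sign, and keep the half that did better. It can do so for $K^2$ rounds at each level. The learner's expected loss is $0$, while that of the final leaf is $-K^3/2$. By Lemma 1, the symmetrized game has minimax regret at least $T/6$.

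## 6 Summary

We asked whether coordinate-dual-ascent, with a suitable complexity function, can compete with all strategies. The table compares the answers.

| Games | Domain | Step sizes | Regret |
|---|---|---|---|
| Symmetric, $V_n=O(\sqrt n)$ [Srebro et al., 2011] | $S$ | constant | $\tilde O(\sqrt T)$ |
| Any game of Definition 1 | padded | geometric | at most $2V_T+\delta$ |
| Any such game with $V_n=\tilde O(\sqrt n)$ | padded | constant | $\tilde O(T^{3/4})$ |
| Some games with $V_n=\tilde O(\sqrt n)$ | any padding | preset, nonincreasing, decay at most $\exp(cT^{1/3})$ | $\Omega(T^{2/3})$ |

For strongly convex losses, a decaying step size reflects accumulated curvature. In general games it has a second role: it lets the algorithm drop its past predictions. Theorem 3 shows that no choice of complexity function can replace this.

Our complexity functions are built from a minimax strategy and have one piece per history, so they do not give efficient algorithms. We have not determined whether the factor $2$ is tight, or when the padding and the rounding of Example 3 can be avoided. For a constant step size and $V_n=\tilde O(\sqrt n)$, we have only placed the worst-case exponent between $2/3$ and $3/4$.

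## A Proof of Thm. 2

Divide $mN$ rounds into $N$ blocks of length $m$. Before block $j$, sample one loss uniformly and independently from each earlier block. Feed the samples to a minimax strategy for horizon $N$, and let the *target* $\tau_j$ be its expected next prediction. The target is a deterministic function of the earlier blocks.

For a fixed loss sequence, the sample from block $j$ is independent of the earlier samples. Averaging the regret guarantee over the samples therefore gives

$$\sum_{j=1}^N\ \sum_{t\in\text{block }j}\langle \ell_t,\tau_j-u\rangle\le mV_N\qquad\text{for all }u\in S.\tag{7}$$

We follow the targets with a shifted entropy, a known device for tracking experts [Herbster and Warmuth, 1998, Buchbinder et al., 2012]. For a probability vector $p$ on $[N]$, let

$$\psi(p)=\sum_j(p_j+1/N)\ln(p_j+1/N),\qquad x(p)=\sum_jp_j\tau_j .$$

Let $\Delta_j$ be the set of probability vectors supported on $[j]$, and let $e_j$ be the $j$th unit vector. Put $\sigma=\sqrt{m/(8\ln(N+1))}$ and $p^1=e_1$. For $t$ in block $j$, let

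$$p^{t+1}=\operatorname*{argmin}_{p\in\Delta_j}\ \langle \ell_t,x(p)\rangle+\sigma B_\psi(p,p^t).$$

**Lemma 5** *The strategy $x(p^t)$ has regret at most $mV_N+N\sqrt{2m\ln(N+1)}$ at time $T$.*

**Proof** The shifted vectors have total mass $2$ and entries at least $1/N$. Hence $B_\psi(e_j,p)\le2\ln(N+1)$, and Pinsker's inequality gives $B_\psi(p',p)\ge\|p'-p\|_1^2/4$.

Let $r=\|p^{t+1}-p^t\|_1$. Then $\langle \ell_t,x(p^t)-x(p^{t+1})\rangle\le r/2$. For $t$ in block $j$, Eq. (2) gives

$$\langle \ell_t,x(p^t)-\tau_j\rangle\le\sigma\big(B_\psi(e_j,p^t)-B_\psi(e_j,p^{t+1})\big)+\frac r2-\frac{\sigma r^2}4 .$$

The last two terms add up to at most $1/(4\sigma)$. So the sum over the block is at most $2\sigma\ln(N+1)+m/(4\sigma)=\sqrt{2m\ln(N+1)}$. Adding Eq. (7) proves the bound at time $mN$, and Lemma 1 gives it at time $T$. ∎

**Proof [of Thm. 2]** Take $w^\circ$, $\xi$ and $\kappa$ as in Theorem 1. A *state* is a tuple $y=(p,r^1,\dots,r^T)$ with $r^i\in\mathbb R^d$. Define

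$$w(y)=(1-\kappa)x(p)+\frac\kappa T\sum_ir^i,\qquad \Psi(y)=(1-\kappa)\sigma\psi(p)+\frac\kappa{2\xi T}\sum_i\|r^i\|^2 .$$

For $h=(\ell_1,\dots,\ell_t)$, let $y_h$ have $p=p^{t+1}$ and $r^i=w^\circ-\xi\sum_{s=i}^t\ell_s$, where empty sums are zero. The losses are nonzero, so the vectors $r^i$ determine $h$. Put $w_h=w(y_h)$ and $c_h=B_\Psi(y_h,y_{h^-})$. By Lemma 5, this strategy has the claimed regret.

For $t$ in block $j$, let $Y_t$ be the set of states with $p\in\Delta_j$ and $r^i=w^\circ$ for all $i>t$. These convex sets increase with $t$. The functions $w$ and $\Psi$ separate over the components of the state. Consequently, for $|k|=t-1$,

$$y_{k\ell}=\operatorname*{argmin}_{y\in Y_t}\ \langle \ell,w(y)\rangle+B_\Psi(y,y_k),$$

where $w(\cdot)$ uses the targets determined by $k$.

Now let $h^-\preceq k$. Then $y_h\in Y_{|k|+1}$. The targets used by $y_h$ are determined by $h^-$, so $w(y_h)=w_h$ also under the targets of $k$. By Eqs. (2) and (5),

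$$\Gamma(h,k\ell)-\Gamma(h,k)\ \ge\ B_\Psi(y_h,y_{k\ell})-B_\Psi(y_h,y_k).$$

Since $\Gamma(h,h^-)=B_\Psi(y_h,y_{h^-})$, induction gives $\Gamma(h,k)\ge B_\Psi(y_h,y_k)$. This is positive for $h\ne k$, so Lemma 4 applies. ∎

## B Proof of Thm. 3

We use two standard guarantees for exponential weights over $J$ experts with losses in $[0,1]$ [Freund and Schapire, 1997]. When tuned for $n$ rounds, its regret is $O(\sqrt{n\ln J})$. With any rate $\nu>0$, its loss at every time is at most $(1+\nu)(L^*+\nu^{-1}\ln J)$, where $L^*$ is the loss of the best expert so far.

**Proof [of part (a)]** We first build a strategy $\mathcal A$ for sequences of at most $n$ tests. Its regret will be $O(\sqrt{n\ln(n+1)})$ at all times. If $n\le K^2\ln(n+1)$, always playing $\star$ is enough, since this costs at most $n/K$. So assume that $n>K^2\ln(n+1)$.

Following the idea of Ben-David et al. [2009], create an expert for each $I\subseteq[n]$ with $|I|\le K$. It starts at the root. If $t\in I$ and round $t$ is $\mathrm{test}(v,U)$, it moves to $v$ after that round.

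Fix a node $u$. Consider the expert that moves exactly when $u$ has loss $0$ and $v$ is strictly below the expert's position. This expert stays on the path from the root to $u$, so it moves at most $K$ times. In every other round in which $u$ has loss $0$, the node $v$ is at or above the expert's position, and the expert has loss $0$ too. Its total loss therefore exceeds that of $u$ by at most $K$.

Add the expert that always plays $\star$. Then $\ln J\le\Lambda:=2K\ln(n+1)$ and $L^*\le n/K$. Let $\mathcal A$ be exponential weights with $\nu=\sqrt{K\Lambda/n}$. Its regret is at most

$$K+\Lambda+2\sqrt{n\Lambda/K}=O\big(\sqrt{n\ln(n+1)}\big).$$

On general sequences, update $\mathcal A$ only on tests. For each $t\in[n]$, create a new expert that follows $\mathcal A$ through round $t$. If round $t$ is $\mathrm{bonus}(v)$, it plays $v$ from then on. Otherwise it keeps following $\mathcal A$.

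Before its own first bonus, an action $u$ loses $1$ in every bonus round, so these rounds add no regret against $u$. Take the expert indexed by the first bonus of $u$, or by $n$ if there is none. Its regret against $u$ is at most $1+O(\sqrt{n\ln(n+1)})$. Exponential weights over these $n$ experts proves (a). ∎

For part (b), put $m=K^2$ and $\epsilon=1/100$. For a node $v$, define

$$\mathrm{off}_v(w)=w(\star)/K+\big(1-w(v)-w(\star)\big).$$

The next lemma is the core of the lower bound. It is related to the best-case lower bounds of Gofer and Mansour [2016] and Guzmán et al. [2021], which limit how far regularized leaders can outperform the best fixed action.

**Lemma 6** *Let $a$ be a child of $v$. Consider $m+1$ consecutive rounds, renumbered from $1$, in which the step size falls by a factor of at most $2$. Suppose that a deterministic strategy satisfies Eq. (3) and has $\mathrm{off}_v(w_1)\le\epsilon/K$. Then on some sequence of at most $m+1$ losses, its loss exceeds that of every node in the subtree of $a$ by more than $\epsilon K$.*

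**Proof** We use two losses: $\mathrm{test}(a,\text{all children of }a)$ and $\mathrm{bonus}(v)$. Each is constant on the subtree of $a$. Subtract these constants to get vectors $b^+$ and $b^-$. This does not affect Eq. (3). The vector $b^+$ is the test itself, while $b^-$ is $-1$ at $v$ and $0$ elsewhere.

Let $p=w_1(v)$. Then $p\ge1-K\,\mathrm{off}_v(w_1)\ge1-\epsilon$, and

$$b^++b^-\ge0\ \text{ coordinatewise},\qquad \langle b^\pm,w_1\rangle\le\pm p+\epsilon/K.\tag{8}$$

For signs $s_1,\dots,s_{m+1}$, write $b_t=b^{s_t}$. Suppose that the lemma fails. Then every partial sum $\sum_{t\le n}\langle b_t,w_t\rangle$ is at most $\epsilon K$, for every choice of signs. The same bound holds for sums with nonnegative, nonincreasing weights that start at $1$, because these are convex combinations of partial sums.

Let $\gamma_t=\eta_t/\eta_1\in[1/2,1]$, and define

$$P=\sum_{t=1}^m\gamma_t\langle b_t,w_{t+1}\rangle,\qquad X=\sum_{t=1}^m\gamma_ts_t .$$

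Applied to single rounds, Eq. (3) gives $P\le\sum_{t\le m}\gamma_t\langle b_t,w_t\rangle\le\epsilon K$. Applied to rounds $1,\dots,m$ and combined with Eq. (8), it gives $P\le pX+\epsilon K$. Hence

$$P\le\epsilon K-(1-\epsilon)\max\{-X,0\}.\tag{9}$$

Now choose the signs at random. The first sign is a fresh uniform sign. Each later sign is, with probability $1/2$ each, a fresh uniform sign or the opposite of its predecessor.

Condition on the set of fresh times. Then $X$ is a weighted sum of independent uniform signs, one for each run that starts at a fresh time. A run of length one has weight at least $1/2$. Let $Q\le m$ be the number of such runs within $[m]$, and note that $\mathbb EQ\ge m/4$.

Khintchine's inequality says that a sum of independent uniform signs with weights $a_i$ has expected absolute value at least $(\sum_ia_i^2/2)^{1/2}$ [Szarek, 1976]. Since $X$ is symmetric and $\sqrt Q\ge Q/K$,

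$$\mathbb E\max\{-X,0\}=\tfrac12\mathbb E|X|\ \ge\ \tfrac12\mathbb E\sqrt{Q/8}\ \ge\ \frac{\mathbb EQ}{2\sqrt8\,K}\ \ge\ \frac K{23}.$$

With Eq. (9), this gives $\mathbb EP\le(0.01-0.99/23)K<-2\epsilon K$.

On the other hand, the sign flips with probability $3/4$. By Eq. (8),

$$\mathbb E[b_{t+1}\mid s_1,\dots,s_t]=\tfrac14b^{s_t}+\tfrac34b^{-s_t}\ \ge\ -\tfrac12b_t$$

coordinatewise, and $\mathbb Eb_1\ge0$. The prediction $w_{t+1}$ is determined by $s_1,\dots,s_t$. Therefore

$$\mathbb E\Big[\langle b_1,w_1\rangle+\sum_{t=1}^m\gamma_t\langle b_{t+1},w_{t+1}\rangle\Big]\ \ge\ -\tfrac12\mathbb EP\ >\ \epsilon K .$$

The weights $1,\gamma_1,\dots,\gamma_m$ are nonincreasing, so the bracket never exceeds $\epsilon K$. This is a contradiction. ∎

**Proof [of part (b)]** Divide the $T$ rounds into $K$ phases of length $3m$. Call a phase *flat* if the step size falls by a factor of at most $2$ within it. Since $\eta_1/\eta_T\le2^{K/2}$, at least $K/2$ phases are flat.

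The adversary starts at the root. In each phase it moves from the current node $v$ to a child $a$. We measure regret against the leaf $u$ reached at the end, which lies in the subtree of every chosen child. Unused rounds of a phase are filled with $\mathrm{test}(v,\{a\})$. The leaf $u$ has loss $0$ in these rounds, so they contribute nonnegative regret. In a phase that is not flat, $a$ is arbitrary and all rounds are filled in this way.

In a flat phase, let $U$ start as the set of all children of $v$. While $\mathrm{off}_v(w_t)>\epsilon/K$, and for at most $m$ rounds, do the following:

1. Split $U$ into halves, and keep the half whose subtrees have less mass under $w_t$.
2. Play $\mathrm{test}(v,U)$.

Each such round costs the learner at least $\mathrm{off}_v(w_t)/2$. The node $v$ has $2^m$ children, so $U$ is still nonempty at the end. Choose $a\in U$. Then $u$ has loss $0$ in all of these rounds.

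If the loop runs for $m$ rounds, the phase has regret at least $m\epsilon/(2K)=\epsilon K/2$. Otherwise the loop stops with $\mathrm{off}_v(w_t)\le\epsilon/K$. Then Lemma 6 gives regret above $\epsilon K$ within $m+1$ further rounds, which fit in the phase.

The total regret is thus at least $(K/2)(\epsilon K/2)=K^2/400$. The strategy is deterministic, so this construction yields a single fixed loss sequence. ∎
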